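# Nearly Tight Bounds for Query Relaxation with Compounds of Past Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A differentially private database can answer a range count query for free if the query is a signed sum of queries answered earlier. Xiao and Tao call such a sum a *compound*, and cap its size at ξ because every term adds noise. We determine how much compounds of users' past queries can save, for any fixed number d ≥ 2 of attributes. Suppose that the data space has n cells, the largest attribute has N values, and log₂ N ≤ ξ ≤ n. Put Z = max{N, ξ}.

We prove that (i) a database that reuses an exact compound whenever one exists pays for n²/Z^{1+o(1)} queries in the worst case, and (ii) the same quantity is a threshold for uniformly random histories. Well below it, with high probability, no compound is closer to a given query than the nearest single past query. Well above it, with high probability, some compound matches the query exactly. In contrast, with real weights and no size cap, O(n) paid queries always suffice, with no increase in variance on non-adaptive workloads. The main tool is a count of the ways to write a box as a sum of other boxes modulo 2.

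## 1. INTRODUCTION

A statistical database spends part of its privacy budget on every noisy count it releases, so it pays to reuse old counts. Consider a clinic that classifies patients by *Stage* and *Ward*, each with values 1, 2, 3, and accepts queries such as

q₁: SELECT COUNT(*) FROM T WHERE *Stage* ∈ [1, 2] AND *Ward* ∈ [1, 1]

Suppose that q₁, ..., q₅ in Table 1 have been answered, and q* arrives.

| Query | q₁ | q₂ | q₃ | q₄ | q₅ | q* |
|---|---|---|---|---|---|---|
| *Stage* | [1,2] | [3,3] | [2,3] | [1,1] | [1,3] | [2,2] |
| *Ward* | [1,1] | [1,2] | [3,3] | [2,3] | [1,3] | [2,2] |

**Table 1: Five past queries and a new one**

Since q* = q₅ − q₁ − q₂ − q₃ − q₄, the clinic can reply without consulting its data, at five times the variance of a fresh answer. This is the idea of *query relaxation*, due to Xiao and Tao [13]. They assemble a compound of at most ξ queries. If it does not match q* exactly, they return the answer to the nearby query that it does match.

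### 1.1 Motivation

A space of n cells admits Θ(n²) range queries, whereas a fixed budget and noise magnitude support only O(n) fresh answers [13]. Relaxation was proposed to close this gap. It was evaluated experimentally, and to our knowledge it has remained unknown how much of the gap compounds of past queries can close, even when they are chosen optimally.

One attribute gives reason for optimism. An interval is an edge between its two boundaries, and a compound corresponds to a path. The analysis of greedy spanners [2] then shows that O(n) paid queries suffice once ξ is about log n. We show that this fails as soon as there are two attributes of comparable size.

### 1.2 Contributions

Fix d ≥ 2 and an arbitrarily small η > 0, and let Z = max{N, ξ}.

First, we bound the worst-case number Φ(ξ) of queries that must be paid for because no exact compound is available. For log₂ N ≤ ξ ≤ n,

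$$\Omega\big(n^2/Z^{1+\eta}\big)\ \le\ \Phi(\xi)\ \le\ O\big(n^2/Z\big).$$

Thus raising ξ from log₂ N to N gains only a factor N^{o(1)}. When the attributes have equal size, reaching O(n) paid queries takes compounds of size n^{1−o(1)}. The lower bound holds for smaller ξ too, and even if the ξ terms may have arbitrary real weights.

Second, we show that accepting an inexact match does not help on uniformly random histories. With o(n²/Z^{1+η}) past queries, the best compound is, with probability 1 − o(1), no closer to the new query than the best single past query. With ω(n²/Z) past queries and ξ ≥ log₂ N, it is exact with probability 1 − o(1).

Third, we show that the obstacle is the cap on the number of terms. If the cap is placed on the variance instead, and real weights are allowed, fewer than (2d + 4)n queries are ever paid for.

Our lower bounds concern compounds of queries that users have asked. They do not cover the *artificial patches* of [13], which are extra queries that the database chooses and pays for. Some such restriction is necessary, because the n prefix queries yield every range query with 2^d terms.

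Section 2 sets up the problem. Section 3 proves the counting theorem behind the lower bounds. Section 4 analyzes worst-case and random workloads, and Section 5 treats real weights. Section 6 discusses earlier work, and Section 7 concludes.

## 2. PRELIMINARIES

Attribute i has domain {1, ..., N_i}, for 1 ≤ i ≤ d. Let n = ∏N_i, and assume that N = N₁ ≥ 3 is the largest domain size. A *query* is a product of nonempty intervals [x_i, y_i], and we identify it with its indicator function. The number U of queries satisfies n²/2^d ≤ U ≤ n². Throughout, 1 ≤ ξ ≤ n, 0 < η ≤ 1, and logarithms are to base 2. Hidden constants depend only on d and η.

A *charged* query is answered with independent Laplace noise of magnitude λ, whose variance is 2λ². The *sensitivity* S_{L1}(Q) of a query set Q is the largest total change in its counts when one tuple of the table is replaced. Clearly S_{L1}(Q) ≤ |Q|. To ensure ϵ-differential privacy, the set Q of charged queries is required to satisfy S_{L1}(Q) ≤ ϵλ [6, 13].

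**DEFINITION 1 (COMPOUND [13]).** A *compound* is a pair of disjoint query sets P₊, P₋ such that Σ_{q∈P₊} q − Σ_{q∈P₋} q is again a query. The compound *derives* that query, and has *size* |P₊| + |P₋|. □

**DEFINITION 2 (LAZY DATABASE).** The *lazy database* charges an incoming query if and only if no compound of at most ξ previously charged queries derives it. Φ(ξ) is the largest number of queries that it charges on any sequence. □

Call a query set *irredundant* if no member is derived by a compound of at most ξ other members. Every member of an irredundant set is charged when the set is submitted. Conversely, the charged set is always irredundant, since an identity with coefficients ±1 can be solved for its most recent member. Hence Φ(ξ) is the largest size of an irredundant set.

It is convenient to describe a query by its boundaries.

**DEFINITION 3 (BOX / CORNER).** Each of d axes has its own set of *labels*. A *box* consists of two distinct labels from each axis, and a *corner* consists of one label from each axis. A box thus has 2^d corners. □

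Give axis i the labels 0, ..., N_i. The query ∏[x_i, y_i] corresponds to the box ∏{x_i − 1, y_i}, and has the *corner vector*

$$\bigotimes_{i=1}^d\big(e_{y_i}-e_{x_i-1}\big).$$

On one axis, the linear map sending the indicator of a value a to e_a − e_{a−1} is injective. So is the tensor product of these maps. Therefore queries and their corner vectors satisfy the same linear identities.

For lower bounds, we reduce modulo 2 and add sets of corners by symmetric difference.

**DEFINITION 4 (DERIVATION).** The *sum* σ(G) of a set G of boxes is the set of corners that belong to an odd number of them. G is *independent* if no nonempty subset has empty sum. A *derivation* of a nonempty corner set σ is an independent G with σ(G) = σ. A label used by G is *private* if it appears in no corner of σ(G). □

If a compound derives q, its boxes sum to the corner set of q. A minimal subset with that sum is a derivation of this corner set.

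**EXAMPLE 1.** In Table 1, q* is the box {1,2}×{1,2}. It has the derivation

q₁ = {0,2}×{0,1}, q₂ = {2,3}×{0,2}, q₃ = {1,3}×{2,3}, q₄ = {0,1}×{1,3}, q₅ = {0,3}×{0,3}.

The labels 0 and 3 of each axis are private. □

**LEMMA 1.** *A nonempty sum of j-dimensional boxes has at least 2^j corners.*

PROOF. The sum meets every axis-parallel line in an even number of corners. A nonempty set with this property has at least two nonempty slices across the first axis, and each slice has the same property. Apply induction on j. □

## 3. COUNTING DERIVATIONS

In this section every axis has X labels. Our goal is the following bound.

**THEOREM 1.** *There is an integer K = K(d, η) ≥ 2 such that, for 1 ≤ k ≤ X/K, the corner set of a box has at most X^{(1+η)(k−1)} derivations of size k.*

A box is specified by 2d labels, yet the theorem allows only about one free label per box. Section 3.1 shows how to shrink a derivation. Section 3.2 identifies when the shrinking can be undone cheaply, and Section 3.3 completes the count.

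### 3.1 Contraction

The *link* of a label z in G is the set of boxes of G that contain z. Deleting the axis of z from such a box leaves a (d − 1)-dimensional box, its *facet*. For a subset A of the link, let σ_z(A) be the sum of its facets. The corners of σ(G) that contain z are obtained by adding z to the elements of σ_z(link).

Let G be a derivation of σ, and z a private label. Pick a box containing z, and let z′ be its other label on the same axis. Let φ be the substitution of z′ for z, acting linearly modulo 2 on corner sets. It sends a box that contains both z and z′ to the empty set, and any other box to a box. It fixes σ, since z is private.

Choose a minimal G₀ ⊆ G whose images sum to σ, and put

F = φ(G₀), G₁ = G − G₀, L = {B ∈ G₀ : B contains z}.

We call this a *contraction* of z.

**LEMMA 2.** *F is a derivation of σ with |F| = |G₀| ≥ 1, and G₁ is a derivation of the nonempty set {z, z′}×σ_z(L). The set L is a nonempty proper subset of the link of z, and none of its boxes contains z′.*

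PROOF. By minimality, no nonempty subset of G₀ has images with empty sum. So the images are distinct boxes, and they are independent. In particular, the boxes containing both z and z′ lie in G₁, which is thus nonempty. We have

σ(G₁) = σ + σ(G₀) = σ(F) + σ(G₀) = {z, z′}×σ_z(L).

This set is nonempty because G is independent. Hence L is nonempty. □

**EXAMPLE 1 (CONTINUED).** On the first axis, contract z = 0 to z′ = 1. Then G₁ = {q₄} and L = {q₁, q₅}. Indeed, σ_z(L) = {0,1} + {0,3} = {1,3}, and q₄ = {0,1}×{1,3}. □

Write ρ(σ) = ⌈|σ|/2^d⌉.

**LEMMA 3.** *A derivation G of σ has at most |G| − ρ(σ) private labels.*

PROOF. We use induction on |G|. If no label is private, the claim follows from |σ| ≤ 2^d|G|. Otherwise, contract a private label z. Every label of G₀ or of σ(G₁), other than z, appears in F. So a private label of G is z itself, or private in F, or private in G₁. Their number is at most 1 + (|F| − ρ(σ)) + (|G₁| − 1). □

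### 3.2 Loose Labels

Fix the constants

$$H=2^{d-1},\qquad g=\lceil 4(2d+2)/\eta\rceil,\qquad h=g+3,\qquad s=\lceil 4(h+d\,2^dg)/\eta\rceil .$$

A nonempty corner set is *small* if it has at most 2^d g corners.

A subset A of the link of z is *closed* if σ_z(A) = ∅. Partition each link into *classes* by repeatedly removing a minimal nonempty closed subset. Any remainder forms one further class. No class has a nonempty proper closed subset, and each link has at most one class that is not closed. We fix such partitions for every G.

**DEFINITION 5 (LOOSE / FIRM).** A label of G is *simple* if its link is a single class, and *rare* if its link has at most g boxes. A *lonely occurrence* of a rare label z is a pair (B, u), where u is a corner of B ∈ G whose only rare label is z. A label that is simple, rare and private is *loose* if it has fewer than H lonely occurrences, and *firm* otherwise. □

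To undo a contraction, we must locate φ(L) inside F. Call two boxes of F *adjacent* if they share a label that lies in at most g boxes of F. This graph has maximum degree at most 2dg.

**LEMMA 4.** *If a loose label z is contracted, then σ(G₁) is small, and φ(L) is a union of at most ρ(σ(G₁)) connected sets of this graph.*

PROOF. Put w = σ_z(L). Then |σ(G₁)| = 2|w| ≤ 2Hg, so σ(G₁) is small.

Join two boxes of L if they share a rare label other than z, and let t be the number of components. Such a label is not z′, so it lies in at most g boxes of F. Each component therefore has a connected image.

A component A is a nonempty proper subset of the link of the simple label z. So it is not closed, and |σ_z(A)| ≥ H by Lemma 1. Take any u ∈ σ_z(A).

- If u has a rare label, then u lies in no facet from another component, and hence u ∈ w.
- Otherwise, u together with z gives a lonely occurrence of z in a box of A.

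Distinct pairs (A, u) give distinct elements of w or distinct lonely occurrences. Thus Ht ≤ |w| + H − 1, which means t ≤ ⌈|w|/H⌉ = ρ(σ(G₁)). □

Let e(G) be the total number of classes of non-simple labels. Derivations with few such classes and few loose labels can be counted directly.

**LEMMA 5.** *Let σ be small and s < k ≤ X. Put b = (2d + 2)k/g + d2^d g. At most 2^{O(k)} X^{k+b} derivations G of σ have size k, satisfy e(G) < k/g, and have fewer than k/g loose labels.*

PROOF. This is the subject of the appendix. □

### 3.3 Proof of Theorem 1

Let Y = X^{1+η}, and let R(σ, k) be the number of derivations of σ of size k. We prove, for all small σ, that

$$R(\sigma,k)=O\big(X^{k-\rho(\sigma)}\big)\qquad\text{if } k\le 2s, \tag{1}$$

$$R(\sigma,k)\le Y^kX^{-h}\qquad\text{if } s<k\le X/K. \tag{2}$$

No hidden constant will depend on K. Since X ≥ K, we may assume that X is as large as we please. The theorem then follows from (1) for 2 ≤ k ≤ s, and from (2) for k > s. It is trivial for k = 1.

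For (1), Lemma 3 leaves O(X^{k−ρ(σ)}) choices for the private labels. The boxes are then formed from O(1) known labels.

For s < k ≤ 2s, (2) follows from (1), since ηk > h. Now let k > 2s, and assume (2) for smaller sizes and all small corner sets. Write T = Y^k X^{−h}. Every derivation is of at least one of the three types below. Let R₁, R₂, R₃ be their numbers.

**Type 1: e(G) ≥ k/g.** At least k/(2g) classes of non-simple labels are closed. Choose one, belonging to a label z. In its boxes, replace z by a label z⁺ of the same axis that G does not use. There are at least X − 2k choices for z⁺.

The result G⁺ has sum σ, because the class is closed. It is independent, because substituting z for z⁺ maps it bijectively onto G. Both z and z⁺ occur in G⁺, and the triple (G⁺, z, z⁺) determines G and the class. Therefore

$$R_1\cdot\frac{k}{2g}\,(X-2k)\ \le\ R(\sigma,k)\,(2dk)^2 .$$

Taking K ≥ 16d²g + 2 gives R₁ ≤ R(σ, k)/2.

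**Type 2: G has at least k/g loose labels.** We count the pairs (G, z) with z loose, fixing one contraction for each. The pair is determined by F, φ(L), z′, z and G₁, and the first four of these determine σ(G₁). Given φ(L), there are O(1) choices for z′, and then at most X for z. Let k₀ = |F| and k₁ = |G₁|. Both are less than k, and at least one exceeds s.

*Case k₁ ≤ s.* Fix k₁ and r = ρ(σ(G₁)), in O(1) ways. A graph of bounded degree on at most k vertices has O(k) connected sets of size at most g. By Lemma 4, there are thus O(k^r) choices for φ(L). Using (2) for F and (1) for G₁, the number of pairs is

$$Y^{k_0}X^{-h}\cdot O\big(k^r\cdot X\cdot X^{k_1-r}\big)=O\big(k\,Y^{k_0}X^{k_1-h}\big)=O(kX^{-\eta})\,T .$$

*Case k₀ ≤ s.* There are O(1) choices for φ(L). Using (1) for F and (2) for G₁, the number of pairs for each k₀ is

$$O(X^{k_0-1})\cdot X\cdot Y^{k_1}X^{-h}=O(X^{-\eta})\,T .$$

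*Case k₀, k₁ > s.* There are at most k choices for k₀, and O(k^g) for φ(L). Using (2) twice, the number of pairs is

$$O(k^{g+1}X)\,Y^kX^{-2h}=O(X^{-1})\,T .$$

In total there are O(kX^{−η})T pairs. Each derivation of type 2 contributes at least k/g of them, so R₂ = O(X^{−η})T.

**Type 3: all others.** The choices of g and s give b ≤ ηk/2 − h. By Lemma 5, for large X,

$$R_3\le 2^{O(k)}X^{-\eta k/2}\,T\le X^{-\eta}\,T .$$

Altogether, R(σ, k) ≤ 2(R₂ + R₃) = O(X^{−η})T, which is at most T for large X. This proves (2). □

## 4. LIMITATION OF COMPOUNDS

Recall that Z = max{N, ξ}. Pad every axis with unused labels until it has X = KZ labels, and put Y = (KZ)^{1+η}. By Theorem 1, every query has at most Y^{k−1} derivations of size k, for each k ≤ ξ.

### 4.1 Worst-Case Workloads

**THEOREM 2.** *For 1 ≤ ξ ≤ n,*

$$\Omega\Big(\frac{n^2}{Z^{1+\eta}}\Big)\ \le\ \Phi(\xi)\ \le\ O\Big(\min\Big\{\frac{n^2}{\xi},\ \frac{n^2}{N^{1-2/\xi}}\Big\}\Big).$$

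*For ξ ≥ log N, the upper bound is O(n²/Z). The lower bound is attained by a set Q with S_{L1}(Q) = |Q|, in which any ξ + 1 or fewer queries are linearly independent over the reals.*

PROOF. *The lower bound.* Let 𝓑 consist of the queries that contain the cell (⌈N₁/2⌉, ..., ⌈N_d/2⌉) and have x₁ ≥ 2. Then |𝓑| = Ω(n²). Moving a tuple from that cell to (1, ..., 1) changes every count in 𝓑. So S_{L1}(Q) = |Q| for all Q ⊆ 𝓑.

Sample each member of 𝓑 independently with probability p = 1/(3Y). Delete every sampled query that has a derivation by at most ξ other sampled queries. Such a derivation has size at least 2. Given that a query is sampled, it is therefore deleted with probability at most

$$\sum_{k=2}^{\xi}Y^{k-1}p^k\le p/2\le 1/2 .$$

Hence some outcome leaves a set Q of size at least p|𝓑|/2 = Ω(n²/Z^{1+η}).

No nonempty subset of at most ξ + 1 members of Q has empty sum. In a minimal such subset, each member would have the others as a derivation, and would have been deleted. A real dependency among at most ξ + 1 corner vectors could be taken to have coprime integer coefficients. Reducing it modulo 2 would give such a subset. So there is no such dependency, and in particular Q is irredundant.

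*The bound O(n²/ξ).* Let Q be irredundant, and β = 2d + 6. We may assume ξ ≥ β2^d, since otherwise |Q| ≤ n² suffices. Choose integers 2 ≤ t_i ≤ N_i + 1 whose product V satisfies ξ/(2β) < V ≤ ξ/β. They exist because raising one t_i by 1 multiplies the product by at most 3/2.

Consider any βV queries whose boxes use only t_i given labels on each axis i. A subset sum of their corner vectors is a point of ℤ^V with L₁ norm at most 2^dβV. The number of such points is at most

$$2^V\binom{2^d\beta V+V}{V}\le\big(2e(2^d\beta+1)\big)^V<2^{\beta V}.$$

So two distinct subsets have the same sum. Cancelling their common members gives an identity with coefficients ±1 and at most βV ≤ ξ terms. Therefore fewer than βV members of Q use only the given labels.

Now select the t_i labels of each axis uniformly at random. A box uses only selected labels with probability

$$\prod_i\frac{t_i(t_i-1)}{N_i(N_i+1)}\ \ge\ \frac{V^2}{4^dn^2}.$$

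Taking expectations gives |Q| ≤ β4^d n²/V = O(n²/ξ).

*The bound O(n²/N^{1−2/ξ}).* Group the members of Q by their intervals on attributes 2, ..., d. There are at most (n/N)² groups, and each is a graph on the N + 1 labels of the first axis. A cycle gives an identity with coefficients ±1, so no cycle has length at most ξ + 1. By the Moore bound (see [1]), a graph on v vertices with no cycle of length at most 2r has O(v^{1+1/r}) edges. With r = ⌈ξ/2⌉, each group has O(N^{1+2/ξ}) members. □

Since the hard set has sensitivity equal to its size, the theorem also governs the noise.

**COROLLARY 1.** *Let log N ≤ ξ ≤ n. The least λ for which the lazy database satisfies S_{L1}(Q) ≤ ϵλ on every query sequence is Ω(n²/(ϵZ^{1+η})) and O(n²/(ϵZ)).*

### 4.2 Random Workloads

Relaxation may return a query that is only close to the requested q*. In [13], the *relaxation error* of a compound is a weighted average of the distances between the boundaries of the derived query and those of q*. The next theorem holds for any error measure that depends only on these two queries.

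**THEOREM 3.** *Fix a query q\*. Let the history consist of m ≥ 1 queries, drawn independently and uniformly from all U queries. Put γ = mY/U, so that γ = Θ(mZ^{1+η}/n²).*

1. *If γ ≤ 1/2, then with probability at least 1 − γ(3 + 2 ln(1/γ)), no compound of at most ξ history queries has smaller error than the best single history query.*
2. *With probability at least 1 − Φ(ξ)/(m + 1), some compound of at most ξ history queries derives q\* exactly.*

PROOF. *Part 1.* Let p = m/U. Any k given distinct queries all appear in the history with probability at most p^k. Call a query *new* if it is absent from the history but is derived by a compound of at most ξ history queries. A new query has a derivation in the history of size between 2 and ξ. So a given query is new with probability at most

$$\sum_{k=2}^{\xi}Y^{k-1}p^k\le 2p\gamma .$$

Sort all queries by increasing error, and let A consist of the first min{U, ⌈ln(1/γ)/p⌉}. The history misses A with probability at most γ. Some member of A is new with probability at most 2pγ|A| ≤ 2γ(ln(1/γ) + 1). If neither event occurs, the first derivable query in the sorted order is itself in the history.

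*Part 2.* Draw m + 1 queries independently and uniformly. Call a draw *bad* if no compound of at most ξ other draws derives it. The bad draws are distinct and form an irredundant set, so there are at most Φ(ξ) of them. By symmetry, the last draw is bad with probability at most Φ(ξ)/(m + 1).

Permuting the labels within each axis acts transitively on boxes, and maps corner vectors to corner vectors up to sign. It thus preserves derivability and the uniform distribution. Hence the probability is unchanged if we condition on the last draw being q*. □

## 5. RELAXATION WITH REAL WEIGHTS

The cap ξ serves only to control variance, which can be capped directly. Let q₁, ..., q_m be the queries charged so far. The *weighted database* looks for real numbers α_j such that

$$q=\sum_j\alpha_jq_j\qquad\text{and}\qquad\sum_j\alpha_j^2\le1 .$$

This is a least-squares computation. If it succeeds, the database returns the same combination of the stored answers. Otherwise it charges q. When the queries are chosen independently of the noise, every reply is unbiased and has variance at most 2λ².

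**THEOREM 4.** *On every query sequence, the weighted database charges fewer than (2d + 4)n queries.*

PROOF. Let Λ be the lattice of integer points in the span of the charged corner vectors. Its rank r is at most n. Let the rows of J be the coordinates of these vectors in a basis of Λ, and put Δ = det(JᵀJ). This number does not depend on the basis. Initially we take Δ = 1.

Suppose that a newly charged vector lies outside the span. The basis of Λ extends to a basis of the new lattice, and the new vector has a nonzero integer coordinate c on the added basis element. Then Δ is multiplied by c² ≥ 1.

Suppose instead that it lies in the span, with coordinates a. The least value of Σα_j² is aᵀ(JᵀJ)⁻¹a, which exceeds 1 because the query was charged. Then Δ is multiplied by 1 + aᵀ(JᵀJ)⁻¹a > 2.

So after m ≥ n charges, Δ ≥ 2^{m−n}. Let the rows of Γ be the basis of Λ. The Gram matrix of the charged vectors has trace 2^d m. The product of its r nonzero eigenvalues is Δ·det(ΓΓᵀ), which is at least Δ because Γ is integral. By the inequality of arithmetic and geometric means,

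$$2^{m-n}\le(2^dm/r)^r\le(2^dm/n)^n ,$$

where the last step uses r ≤ n ≤ 2^d m/e. Thus μ = m/n satisfies 2^{μ−1} ≤ 2^d μ, which forces μ < 2d + 4. □

Hence λ = (2d + 4)n/ϵ lets the weighted database answer every query without altering its predicates. With attributes of equal size and ξ ≤ N, the lazy database needs λ ≥ n^{2−1/d−o(1)}/ϵ, by Theorem 2.

## 6. RELATED WORK

The Laplace mechanism and its calibration to sensitivity are due to Dwork et al. [6]. Compounds, the size cap and relaxation error were introduced by Xiao and Tao [13]. Later methods let the database design its own measurements, using wavelets [14], hierarchies [7] or general strategy matrices [8]. These achieve polylogarithmic error for range queries in fixed dimension, far below the noise in Theorem 4. CacheDP [10] combines such mechanisms with a structured cache of past responses. Our results concern what can be extracted from the users' own queries.

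The closest combinatorial work is by Dotterrer, Guth and Kahle [5]. They study the smallest mod 2 cycle in a simplicial 2-complex with v vertices and v^{2+α} triangles. Its extremal size is v^{2−2α−o(1)} for 0 < α < 1/2, and bounded for α > 1/2. Theorem 2 has a similar shape, and follows their outline: deletion from a random family for the lower bound, and random restriction and short graph cycles for the upper bounds. Their count of cycles goes through triangulated surfaces and Euler's formula. We would expect that method to adapt to d = 2, where rectangles glue into surfaces. For d ≥ 3, boxes do not glue into surfaces, and Theorem 1 uses contraction and encoding instead.

Feige's hypergraph Moore bound, proved in [3, 11], states that C_j·v(v/ℓ)^{j/2−1} edges of size j on v vertices contain a mod 2 dependency of size O(ℓ log v). For d = 2, it gives the mod 2 version of our O(n²/ξ) bound, up to a logarithm. For d ≥ 3, it gives a weaker bound. Lower bounds for unrestricted hypergraphs do not transfer to boxes.

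When σ is the corner set of a single box, Lemma 3 follows from the splitting theorem of Lovitz and Petrov [9] for product tensors. That theorem limits the number of labels in a derivation, but does not count the ways to arrange them. The proof of Theorem 4 adapts the determinant argument for online row sampling [4], with integrality taking the place of a regularizer. The pigeonhole argument on subset sums is the one behind Siegel's lemma [12], and the treatment of type 1 is a standard switching argument.

## 7. CONCLUSIONS

For a fixed number of attributes and log N ≤ ξ ≤ n, compounds of past queries reduce the worst-case number of charged queries by a factor of max{N, ξ}^{1+o(1)}. On uniformly random histories well below the corresponding threshold, they almost never improve on the nearest past query. Real weights with a variance cap reduce the number of charges to O(n).

Several questions remain. We do not know whether the factor Z^η can be removed. For constant ξ, our bounds leave a further factor N^{2/ξ}, and the one-attribute version of that gap is the extremal problem for graphs of given girth. It would also be useful to know how the threshold moves when a limited number of artificial patches is allowed.

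## Appendix: Proof of Lemma 5

Let G be as in the lemma, and list its boxes in any order B₁, ..., B_k. We encode this list for a decoder who knows σ, k and X, and divide by k! at the end.

**Slots and positions.** A *slot* specifies an index j, an axis, and a side (smaller or larger). It *carries* the corresponding label of B_j. A *position* specifies an index j and one side on every axis, so it names a corner of B_j. There are M = 2^d k positions and 2dk ≤ M slots. Each position passes through d slots, and each slot lies in H positions. We identify a class of z with the slots that carry z in its boxes.

Order the labels of G with the rare ones first, breaking ties by a fixed order. The *word* of a position lists its d labels in this order. For a sequence W, let I(W) be the set of positions whose word begins with W. Suppose that position a contains z, and W is the part of its word before z. Define

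$$c(a,z)=\log\frac{|I(W)|}{|I(Wz)|}\ \ge 0 .$$

For each a, these terms telescope to at most log M. For a class C of z, let w(C) be 1/H times the sum of c(a, z) over the positions through C. Then

$$\sum_C w(C)\ \le\ \frac MH\log M=2k\log M. \tag{3}$$

**Seeds.** In each closed class, choose one slot as a *seed*. If a class C of z is not closed, choose for each u ∈ σ_z(C) a seed whose facet has the corner u. These u correspond to the corners of σ that contain z. So classes that are not closed have at most d|σ| ≤ d2^d g seeds in all.

A simple label with a closed link is private. So a closed class that does not belong to a firm label belongs to a non-simple label, a label that is not rare, or a loose label. There are at most k/g, 2dk/g and k/g such classes, respectively. Hence at most b seeds lie outside the classes of firm labels.

**A short forest in each class.** Let C be a class of z. Whenever positions a, a′ through different slots of C have the same part W before z, join the two slots by an edge with *tag* W and length c(a, z).

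For θ ≥ 0, consider the components formed by the edges of length at most θ. Let κ(θ) be the number of components without a seed. Let E(θ) be the number of positions a through C with c(a, z) > θ.

**PROPOSITION 1.** *Let A ≠ C be a component. If A has no seed, or C is closed, then at least H positions a through A have c(a, z) > θ.*

PROOF. As a nonempty proper subset of a class, A is not closed. By Lemma 1, |σ_z(A)| ≥ H. Each u ∈ σ_z(A) is a corner of a facet from A. It is also a corner of a facet from C − A. This follows from parity if u ∉ σ_z(C), and from the seed chosen for u otherwise. The two resulting positions have the same word, so they define an edge leaving A. Its length must exceed θ. Distinct u give distinct positions. □

It follows that κ(θ) ≤ E(θ)/H, and in particular κ(θ) = 0 for large θ. Identify the seeds of C and take a minimum spanning tree. This gives a spanning forest of C whose trees are rooted at the seeds. By Kruskal's algorithm, exactly κ(θ) of its edges are longer than θ. Its total length is therefore

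$$\ell(C)=\int_0^\infty\kappa(\theta)\,d\theta\ \le\ \frac1H\int_0^\infty E(\theta)\,d\theta=w(C). \tag{4}$$

For a firm label z, the bound can be improved enough to pay for the seed. Its only class C is closed. In each of its H or more lonely occurrences, z is the first letter of the word. Since |I(z)| ≤ Hg, these positions have c(a, z) ≥ log(M/(Hg)). Thus E(θ) ≥ H for 0 ≤ θ < log(M/(Hg)).

For such θ we have κ(θ) ≤ E(θ)/H − 1. This is immediate if there is one component. If there are several, Proposition 1 applies to all of them, including the one with the seed. Integrating gives

$$\ell(C)+\log M\ \le\ w(C)+\log(Hg). \tag{5}$$

(If M ≤ Hg, this follows directly from (4).) Let ν be the total number of seeds. There are at most 2dk firm labels, so (3), (4) and (5) yield

$$\sum_C\ell(C)+\nu\log M\ \le\ (2k+b)\log M+O(k). \tag{6}$$

**The code.** First send the set of private labels. By Lemma 3 it has at most k elements, so k log(edX/k) + O(1) bits suffice. The remaining labels of G are those of σ. Send one bit per label to say whether it is rare. The decoder now knows all the labels and their order.

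Process the labels in this order. On reaching z, the decoder knows which slots carry each earlier label. It therefore knows the part of every word made of earlier labels, and the set I(W) for every sequence W of earlier labels. Send the seeds of all classes of z, using log M + O(1) bits each.

Then repeat the following step for as long as possible. By a fixed rule, the decoder picks a sequence W that precedes z in the word of some position through a slot known to carry z, and that has not yet been picked for z. The encoder names all slots carrying z whose forest edge to their parent has tag W. Each is named by its position on that edge, which lies in I(Wz) ⊆ I(W). If there are j such slots, the encoder sends j in unary, and then the index of a j-element subset of I(W).

Once a slot is known, the tags of the edges to its children are eventually picked. By induction on depth in the forest, the decoder learns every slot that carries z.

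To bound the cost of a step, note that j ≤ |I(Wz)| and

$$\binom{|I(W)|}{j}\le\Big(\frac{|I(W)|}{|I(Wz)|}\Big)^{j}\,\frac{|I(Wz)|^j}{j!}\le\Big(\frac{|I(W)|}{|I(Wz)|}\Big)^{j}e^{|I(Wz)|}.$$

So the step costs at most the total length of its j forest edges, plus O(|I(Wz)|) bits. The numbers |I(Wz)|, over all W and z, add up to dM = O(k). By (6), the entire code has at most

$$k\log(X/k)+(2k+b)\log M+O(k)$$

bits, and it determines the list B₁, ..., B_k.

Each G gives k! different lists. Since k > s, we have b ≤ k, and so M^{2k+b} = 2^{O(k)}k^{2k+b}. The number of sets G is therefore at most

$$2^{O(k)}\,\frac{(X/k)^k\,k^{2k+b}}{k!}\ \le\ 2^{O(k)}X^kk^b\ \le\ 2^{O(k)}X^{k+b}.$$

□
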